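# Minimax Regret of Bandits with Side Observation on a Given Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adversarial bandits in which pulling an arm also reveals the losses of its neighbors in an undirected graph. The worst-case regret over graphs with $K$ arms and a given independence number is known. The regret on a *given* graph is open, and the best upper bounds can be off by a factor of order $\sqrt{\ln K}$. For long horizons $n$, we determine it on every graph up to a factor $O(\sqrt{\ln\ln K})$. We also show that it is always $O(\sqrt{n\ln Z})$, where $Z$ is the number of independent sets, which improves both the independence-number bound and the clique-cover bound. This rate is optimal up to a universal constant on all claw-free graphs and unit disk graphs and, against adaptive adversaries, on all cographs.

## I. Introduction

In a multi-armed bandit problem, a decision maker repeatedly pulls one of $K$ arms and tries to lose little more than the best arm does. A pull often says something about other arms too. For example, a user's response to one product indicates her response to similar products. Mannor and Shamir [1] model this by a graph $G$ on the arms, in which a pull reveals the losses of all neighbors.

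Let $\alpha$ be the independence number of $G$. Over a long horizon $n$, the minimax regret is $\Omega(\sqrt{\alpha n})$ and $O(\sqrt{\alpha n\ln K})$ [1], [2]. Two sharper and incomparable upper bounds are known:
$$O\Big(\sqrt{n\alpha\ln(eK/\alpha)}\Big)\qquad\text{and}\qquad O\Big(\sqrt{n\textstyle\sum_{C\in\mathcal C}\ln(1+|C|)}\Big),\tag{1}$$
where $\mathcal C$ is any clique cover. The first is due to Eldowa et al. [3] and the second to Chen, He and Zhang [4]. Both are tight on disjoint unions of equal cliques. Eldowa et al. [3, Appendix E] leave open the problem of finding the rate graph by graph.

There are two difficulties. First, the best learning rate for an arm depends on how many competitive arms surround it, and this changes during play. Second, an adversary can use the same part of the graph several times, at finer and finer scales.

Our results involve the number $Z$ of independent sets and a packing value $\psi$, defined in Section II.

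- For every graph, we give a policy with regret at most $127\sqrt{n\ln Z}+\mathrm{poly}(K)$. Since $Z\le(eK/\alpha)^\alpha$ and $Z\le\prod_{C\in\mathcal C}(1+|C|)$, this implies both bounds in (1) for long horizons. It can be smaller than both by a factor of order $\sqrt{\ln K}$.
- For every graph, we show that the long-horizon regret is $\Omega(\sqrt{n\psi})$ and $O(\sqrt{n\psi\ln\ln K})$, whether the losses are stochastic, oblivious or adaptive.
- For graphs without large induced stars, we show that the rate is $\Theta(\sqrt{n\ln Z})$ under all three kinds of losses.
- For cographs with adaptive losses, we show that the rate is again $\Theta(\sqrt{n\ln Z})$. It follows that the factor $\ln\ln K$ above cannot be removed.

Section II states the model. Sections III and IV give the upper bounds, and Sections V and VI the lower bounds. Section VII compares the bounds on examples, Section VIII reviews related works, and Section IX lists what remains open.

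## II. Models and Problem Formulation

The graph $G=(V,E)$ is undirected, fixed and known, with $K\ge2$ arms. Let $N_i$ consist of $i$ and its neighbors, and let $N_J=\bigcup_{i\in J}N_i$. In round $t$, an adversary picks $\ell_t\in[0,1]^V$. At the same time the decision maker pulls an arm $a_t$, and she then sees $\ell_t(i)$ for all $i\in N_{a_t}$. Her regret is
$$\max_{i\in V}\ \mathbf E\sum_{t=1}^n\big(\ell_t(a_t)-\ell_t(i)\big).$$
We consider three kinds of losses.

1. *Stochastic:* the vectors $\ell_t$ are i.i.d.
2. *Oblivious:* the sequence does not depend on the pulls.
3. *Adaptive:* $\ell_t$ may depend on $a_1,\dots,a_{t-1}$.

The minimax regrets satisfy $\mathfrak R_n^{\rm sto}\le\mathfrak R_n^{\rm obl}\le\mathfrak R_n^{\rm ada}$.

For a nonnegative vector $w$, write $w(J)=\sum_{i\in J}w_i$ and $|w|=w(V)$. If $w\in[0,1]^V$ has support $S$, its *levels* are $\lambda_i=\ln(e/w_i)$ for $i\in S$, and its *value* is $\sum_{i\in S}w_i\lambda_i$. We call $w$ a *packing* if
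$$w(N_j)\le1\quad\text{and}\quad\lambda_j\le\lambda_i^2\qquad\text{for all }i,j\in S.$$
Let $\psi$ be the supremum of the values of packings. The indicator of an independent set is a packing, so $\psi\ge\alpha$.

The letters $c,C$ denote positive universal constants, and $\mathrm{poly}(K)$ denotes a quantity bounded by $K^C$.

**Table I: Main notation**

| Symbol | Meaning |
|---|---|
| $\mathcal I$, $Z$ | the independent sets, including $\emptyset$, and their number |
| $\alpha$ | largest size of an independent set |
| $\kappa$ | largest size of an independent set inside one $N_i$ |
| $\psi$ | packing value |
| $b$ | split number (Section VI) |

## III. Upper Bound with Independent Sets

We give each arm a random prize that grows with its past performance, and we pull it in proportion to its expected share of the best independent set. Arms that could displace their neighbors from this set are then observed often. Adding such potentials over many scales supplies a suitable learning rate in each part of the graph.

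Put $M=6\ln Z$. Let $\tau\in(\frac1{2K},\frac1K]$ and $\bar s\in[M,2M)$ be powers of two, and set
$$\mathcal S=\{2\tau,4\tau,\dots,\bar s\},\qquad\epsilon=\Big(\frac{\tau}{2\bar s}\Big)^3,\qquad\beta=\epsilon^{-2}.$$
Let $\xi_i-1$ be independent standard exponential variables. Define the smooth convex functions
$$\phi(x)=\frac1\beta\,\mathbf E\ln\sum_{I\in\mathcal I}\exp\Big(\beta\sum_{i\in I}\xi_ie^{x_i}\Big),\qquad \Psi(u)=\sum_{s\in\mathcal S}s\,\phi(su)+\tau\sum_ie^{\tau u_i}.$$

Our loss estimates are built from flows. Let $A\subseteq V$, and let $\sigma$ be a positive *supply* vector on $A$, extended by zero. A *flow* for a *demand* $d\in\mathbb R_+^A$ is a nonnegative array $(f_{ij})_{i\in A,\,j\in N_i\cap A}$ with $\sum_jf_{ij}=d_i$. Put
$$\mathcal T_\sigma(d)=\min_f\sum_{j\in A}\frac{(\sum_if_{ij})^2}{\sigma_j},$$
and let $f^d$ be the minimizer of least norm. A symmetric matrix $H$ has *$\sigma$-cost at most $\gamma$* if some measure $\mu$ on $\mathbb R_+^A$ satisfies
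$$H|_{A\times A}\preceq\int dd^\top\,\mu(\mathrm dd)\qquad\text{and}\qquad\int\mathcal T_\sigma(d)\,\mu(\mathrm dd)\le\gamma .$$

> **Algorithm 1: Independent-set policy**
>
> Set $x=0$ and $\eta=\sqrt{4/(166Mn)}$. In each round:
>
> 1. Let $y$ minimize $y+\Psi(x-y\mathbf 1)/M$. Set $u=x-y\mathbf 1$, $p=\nabla\Psi(u)/M$ and $A=\{i:e^{\tau u_i}\ge\epsilon\}$.
> 2. Take a measure $\mu$ showing that $\nabla^2\Psi(u)$ has $p|_A$-cost at most $330M^2$. Set $Q=\int dd^\top\mu(\mathrm dd)$.
> 3. Pull $j\sim p$.
> 4. If $j\notin A$, set $\hat\ell=\ell(j)e_j/p_j$. If $j\in A$, let $\hat\ell$ vanish outside $A$, and on $A$ set
> $$\hat\ell=Q^{-1}\int d\,\chi_d\,\mu(\mathrm dd),\qquad\chi_d=\frac1{p_j}\sum_if^d_{ij}\,\ell(i).$$
> 5. Replace $x$ by $x-\eta\hat\ell$.

The optimality of $y$ gives $|p|=1$. Step 4 uses only losses in $N_j$.

**Theorem 1.** *Algorithm 1 is well defined, and on every graph it guarantees*
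$$\mathfrak R_n^{\rm ada}\le127\sqrt{n\ln Z}+\mathrm{poly}(K).$$

*Proof:* The proof is given in the Appendix. ∎

## IV. Upper Bound with Packings

Our second bound comes from Thompson sampling under a worst-case prior. We partition the arms by two thresholds: how likely an arm is to be observed, and how small it is within its neighborhood. If one class carries much posterior mass, its induced subgraph supports a valuable packing. This remains true when the arms enter the class at different times.

**Theorem 2.** *For every graph and every $n$,*
$$\mathfrak R_n^{\rm ada}\le C\sqrt{n\,\psi\,\ln\ln(3K)}.$$

*Proof:*

**1. Reduce to a Bayesian problem.**

The decision maker can round observed losses to random bits with the same means, so it suffices to treat binary losses. There are then finitely many deterministic policies, and finitely many pairs consisting of a deterministic adaptive adversary and a comparator $i^*$. By the minimax theorem, it suffices to bound the expected regret against $i^*$ under an arbitrary known prior on these pairs.

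Let $\mathbf E_t$ condition on the history before round $t$, and let $p_t$ be the posterior law of $i^*$. It is a martingale. We pull $a_t\sim p_t$. With $\delta_{t,i}=\mathbf E_t\ell_t(i)-\mathbf E_t[\ell_t(i)\mid i^*=i]$, the regret equals $\mathbf E\sum_t\sum_ip_t(i)\delta_{t,i}$.

Suppose $a_t\in N_i$. The conditional laws of the observation with and without the condition $i^*=i$ are then at total variation distance at least $|\delta_{t,i}|$. Bayes' rule and the inequality $\mathrm{TV}(P,P')^2\le\sum(\sqrt P-\sqrt{P'})^2$ give
$$\mathbf E_t\Big(\sqrt{p_{t+1}(i)}-\sqrt{p_t(i)}\Big)^2\ge p_t(i)\,p_t(N_i)\,\delta_{t,i}^2.\tag{2}$$

**2. Partition the arms.**

For integers $k,r\ge0$, let $V_t(k,r)$ consist of the arms with
$$2^{-k-1}<p_t(N_i)\le2^{-k}\qquad\text{and}\qquad2^r\le\ln\frac{e2^{-k}}{p_t(i)}<2^{r+1}.$$
These classes partition the support of $p_t$. Group the values of $r$ into *blocks* $\{0\},\{1\},\{2,3\},\{4,\dots,7\},\dots$

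Fix a block $B$ and an integer $h$. Let $m\in[0,1]^V$ be random. Suppose each $i$ in its support has labels $k_i,r_i$ with $k_i+r_i=h$, $r_i\in B$ and $\ln(e2^{-k_i}/m_i)\in[2^{r_i},2^{r_i+1})$. We claim that
$$\mathbf E\sum_i2^{k_i}m_i\,m(N_i)\le2\,\mathbf E|m|\quad\Longrightarrow\quad\mathbf E|m|\le8\psi2^{-h}.\tag{3}$$

Put $w_i=2^{k_i}m_i/4$ and $S=\{i:m_i>0,\ w(N_i)\le1\}$. Since $G$ is undirected,
$$m(V\setminus S)\le\sum_im_iw(N_i)=\sum_jw_jm(N_j).$$
Hence $\mathbf E\,m(S)\ge\mathbf E|m|/2$.

The level of $w_i$ lies in $[2^{r_i}+\ln4,\,2^{r_i+1}+\ln4)$. Within one block, every level is therefore at most the square of every other. So the restriction of $w$ to $S$ is a packing. Its value is at least $2^hm(S)/4$, which proves (3).

**3. Bound the mass that ever enters a class.**

Fix $k,r$, and let $h=k+r$. Let $t_i$ be the first round with $i\in V_t(k,r)$. Put $m_i=p_{t_i}(i)$, or $m_i=0$ if there is no such round. Optional stopping gives
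$$\mathbf E\Big[m_i\sum_{j\in N_i}m_j\mathbf 1\{t_j\ge t_i\}\Big]\le\mathbf E\big[m_i\,p_{t_i}(N_i)\big]\le2^{-k}\,\mathbf Em_i .$$
In every pair of neighbors, one enters no later than the other. Summing over $i$ thus verifies the hypothesis of (3).

We also have $\mathbf E|m|=\mathbf P(t_{i^*}\le n)\le1$ and $|m|\le K2^{-k}e^{1-2^r}$. Combining the three bounds gives
$$2^h\,\mathbf E|m|\le\epsilon_r\min\{8\psi,2^h\},\qquad\epsilon_r=\min\{1,K2^re^{1-2^r}\}.\tag{4}$$

**4. Bound the information gained in a class.**

For $\theta>0$, the function $F(z)=\theta z/(\theta+z)$ is concave and satisfies $0\le F(z)\le z$. For $z\in[\theta,e\theta]$ and $z'\ge0$,
$$F(z)+F'(z)(z'-z)-F(z')=\frac{\theta^2(z'-z)^2}{(\theta+z)^2(\theta+z')}\ge\frac{(\sqrt{z'}-\sqrt z)^2}{14}.$$
Telescope $F(p_t(i))$ from round $t_i$ onward. The left side of (2), summed over the rounds $t\ge t_i$ with $p_t(i)\in[\theta,e\theta]$, then has expectation at most $14\,\mathbf Em_i$.

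The range of $p_t(i)$ in class $(k,r)$ is covered by $2^r$ such intervals. By (2) and (4),
$$\mathbf E\sum_t\sum_{i\in V_t(k,r)}p_t(i)\delta_{t,i}^2\le28\,\epsilon_r\min\{8\psi,2^h\}.\tag{5}$$

**5. Sum over the classes.**

Fix $B$ and $h$. Apply (3) to the restriction of $p_t$ to $\bigcup_{r\in B}V_t(h-r,r)$. Its hypothesis holds because $2^{k_i}p_t(N_i)\le1$. So this set has expected mass at most $\min\{1,8\psi2^{-h}\}$ in each round.

By Cauchy–Schwarz and (5), these classes contribute at most
$$\Big(224\,n\psi\sum_{r\in B}\epsilon_r\Big)^{1/2}\min\Big\{\frac{2^h}{8\psi},\frac{8\psi}{2^h}\Big\}^{1/2}$$
to the regret. The last factor sums over $h$ to at most $7$.

Let $r^*=\lceil\log_2(4\ln(eK))\rceil$. For $r\ge r^*$ we have $\epsilon_r\le2^re^{-3\cdot2^r/4}$, so $\sum_{r\ge r^*}\sqrt{\epsilon_r}\le C$. Since block sizes double, $\sum_B(\sum_{r\in B}\epsilon_r)^{1/2}\le C\sqrt{r^*}$. The theorem follows. ∎

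## V. Lower Bound with Stochastic Losses

We hide one slightly better arm. An arm of level $\lambda_i$ needs about $\lambda_i/\Delta^2$ observations before a gap $\Delta$ distinguishes it from the arms around it, and each pull serves only a bounded weight of arms.

**Theorem 3.** *For every graph and all sufficiently large $n$,*
$$\mathfrak R_n^{\rm sto}\ge c\sqrt{n\psi}\qquad\text{and}\qquad\mathfrak R_n^{\rm sto}\ge\frac c\kappa\sqrt{n\ln Z}.$$

Theorems 2 and 3 determine all three minimax regrets up to a factor $O(\sqrt{\ln\ln K})$. Theorems 1 and 3 determine them up to a constant when $\kappa$ is bounded. This covers claw-free graphs ($\kappa\le2$), such as line graphs and unit interval graphs, and unit disk graphs ($\kappa\le5$).

*Proof:*

**1. Construct the instances.**

Take $w\in[0,1]^V$ with support $S$, levels $\lambda_i$ and value $v$, and take $\Lambda\ge1$. Both are chosen in Step 3. We will prove the bound $c\sqrt{nv/\Lambda}$. The standard two-arm bound $c\sqrt n$ holds even with full information, so we may assume $v\ge512$. Set
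$$\Delta^2=\frac v{512\Lambda n},\qquad n_i=\Big\lfloor\frac{\lambda_i}{8\Delta^2}\Big\rfloor,\qquad\pi_i=\frac{w_i\lambda_i}v.$$
For large $n$ we have $n_i\ge\lambda_i/(16\Delta^2)$ and $n_i\ge2\Delta n$.

Under $\mathbf P_0$, arms in $S$ have independent Bernoulli$(1/2)$ losses and all other arms have loss $1$. Under $\mathbf P_i$, the mean of arm $i$ is lowered to $1/2-\Delta$. We draw $i$ from $\pi$. We may regard the successive observations of each arm as read from its own i.i.d. tape.

Let $L_i$ be the likelihood ratio of $\mathbf P_i$ to $\mathbf P_0$ on the first $n_i$ entries of tape $i$. Then $\mathbf E_iL_i=(1+4\Delta^2)^{n_i}\le e^{\lambda_i/2}$. Define
$$X_i=w_iL_i\,\mathbf 1\{L_i\le16e^{\lambda_i/2}\},$$
with $X_i=0$ outside $S$. These variables are independent and satisfy
$$\mathbf E_0X_i\le w_i,\qquad X_i\le16e^{1-\lambda_i/2}\le27,\qquad\lambda_iX_i\le32.$$
Suppose that a set $U\subseteq S$, determined by $X$, satisfies
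$$X(N_j\cap U)\le\Lambda\quad\text{and}\quad\mathbf P_i(i\notin U)\le\tfrac1{16}\qquad\text{for all }i,j\in S.\tag{6}$$

**2. Change the measure.**

Consider three events.

- $E_i^1$: either $L_i>16e^{\lambda_i/2}$ or $i\notin U$.
- $E_i^2$: arm $i$ is observed fewer than $n_i$ times and pulled more than $n/2$ times.
- $E_i^3$: arm $i$ is observed at least $n_i$ times, and at least half of its first $n_i$ observations come from pulls in $S$.

Markov's inequality and (6) give $\mathbf P_i(E_i^1)\le1/8$. All three events depend on tape $i$ only through its first $n_i$ entries. Hence, for $k=2,3$,
$$\pi_i\mathbf P_i(E_i^k\setminus E_i^1)=\frac{\lambda_i}v\,\mathbf E_0\big[X_i\mathbf 1\{i\in U\}\mathbf 1_{E_i^k}\big].$$

For $k=2$ the events are disjoint, so the sum over $i$ is at most $32/v\le1/16$.

For $k=3$, let $T_j$ count the pulls of arm $j$. Then $\mathbf 1_{E_i^3}\le(2/n_i)\sum_{j\in N_i\cap S}T_j$, so the sum over $i$ is at most
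$$\frac{32\Delta^2}v\,\mathbf E_0\sum_{j\in S}T_j\,X(N_j\cap U)\le\frac{32\Delta^2n\Lambda}v=\frac1{16}.$$

With probability at least $3/4$, none of the three events occurs for the hidden arm. In that case, either it is pulled at most $n/2$ times or more than $n_i/2$ pulls fall outside $S$. Either way, the gaps of the pulled arms sum to at least $\Delta n/2$. The regret is therefore at least $3\Delta n/8=c\sqrt{nv/\Lambda}$.

**3. Verify condition (6).**

For the first bound, take a packing with $v\ge\psi/2$. Let $\Lambda=200$ and
$$U=\{i\in S:X(N_j)\le200\text{ for all }j\in N_i\cap S\}.$$
The first part of (6) holds by definition.

Let $\lambda$ be the smallest level, and put $R=16e^{1-\lambda/2}\le27$, so that every $X_k\le R$. For $j\in S$, convexity gives $\mathbf E_i\exp(X(N_j\setminus\{i\})/R)\le e^{2/R}$. Since $X_i\le27$, it follows that $\mathbf P_i(X(N_j)>200)\le e^{-171/R}$. The packing conditions give $|N_i\cap S|\le e^{\lambda^2}\le e^{95/R}$. Thus $\mathbf P_i(i\notin U)\le e^{-76/27}<1/16$.

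For the second bound, let $w_i$ be the probability that a uniform member of $\mathcal I$ contains $i$. Binary entropy is at most $w_i\ln(e/w_i)$, so subadditivity of entropy gives $v\ge\ln Z$. Also $w(N_i)\le\kappa$.

Take $U=\{i:X(N_i)\le43\kappa\}$. Markov's inequality, applied to $X(N_i\setminus\{i\})$, gives $\mathbf P_i(i\notin U)\le1/16$. A maximal independent subset of $N_j\cap U$ has at most $\kappa$ members, and their neighborhoods cover $N_j\cap U$. So (6) holds with $\Lambda=43\kappa^2$. ∎

## VI. Lower Bound with Adaptive Losses

An adaptive adversary can hide one bit in a region of the graph, wait until the region has been observed enough, and then hide further bits inside its better half. Nonadjacent regions proceed separately.

A *split tree* is a rooted binary tree whose leaves are distinct arms. Leaves have value $0$, and there are two kinds of internal nodes.

- At a *sum node*, no edge joins an arm below one child to an arm below the other. Its value is the sum of the children's values.
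- At a *choice node*, the children have equal values. Its value is one more than theirs.

The *split number* $b$ is the largest value of a root. A *cograph* is a graph built from single vertices by disjoint unions and joins, where a join adds all edges between its parts.

**Theorem 4.** *For every graph and $n\ge K^3$, we have $\mathfrak R_n^{\rm ada}\ge\sqrt{nb}/174$. For every cograph and all sufficiently large $n$,*
$$c\sqrt{n\ln Z}\le\mathfrak R_n^{\rm ada}\le C\sqrt{n\ln Z}.$$

*Proof:*

**1. Construct the adversary.**

Fix a split tree of value $b$, and note that $1\le b\le K$. Put $m=\lceil2n/b\rceil$ and $\Delta=1/(25\sqrt m)$. Then $bm\le3n$ and $K\Delta\le1$.

Label the children of each choice node by $\pm1$. Independently for each choice node $v$, draw a uniform *hidden child* $h_v$ and $m$ coins. Given $h_v$, each coin independently equals $h_v$ with probability $1/2+\Delta$ and $-h_v$ otherwise. Call a node *live* if the path to it follows the hidden child at every choice node. By induction, exactly $b$ choice nodes are live.

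The adversary keeps a *frontier*, which starts at the root. Any sum node in the frontier is at once replaced by its children. Arms below different frontier nodes are therefore nonadjacent. The losses in a round are as follows.

- At a frontier choice node, the next unused coin names a child. Arms below that child get loss $0$, and arms below the other child get loss $1$.
- Frontier leaves get loss $1/2$.
- All remaining arms, called *outside* arms, get loss $1$.

The current coin of $v$ is used up when an arm below $v$ or an outside arm is pulled. No other pull reveals it. Once its $m$ coins are used, $v$ is replaced by its hidden child. Let $D$ count the outside pulls.

**2. Bound the loss of the comparator.**

Before play, choose $i^*$ by a walk from the root. At a choice node the walk takes the hidden child. At a sum node it takes a child with probability proportional to its value, or either child if both values vanish. Given the hidden children, the walk is independent of the play. It visits each live node with probability at least that node's value divided by $b$.

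Each replacement of a choice node lowers the total value of the frontier by one, and there are at most $(n+KD)/m$ replacements. So the frontier always has total value at least $b\,(\frac12-\frac{KD}{2n})$.

The walk meets the frontier exactly once. The conditional mean loss of $i^*$ is $1/2-\Delta$ if it does so at a choice node, and $1/2$ otherwise. Hence
$$\mathbf E\sum_t\ell_t(i^*)\le\frac n2-\frac\Delta2\,(n-K\,\mathbf ED).\tag{7}$$

**3. Bound the loss of the decision maker.**

Let $y_{v,k}\in\{-1,1\}$ be the child below which she pulls when coin $k$ of $v$ is used. Set $y_{v,k}=0$ if this coin is never used or is used by an outside pull. Her expected loss is
$$\frac n2+\frac{\mathbf ED}2-\Delta\sum_{v,k}\mathbf E[y_{v,k}h_v].$$

The variable $y_{v,k}$ vanishes unless $v$ is live. It is a function of the first $k-1$ coins of $v$ and of randomness independent of $h_v$ and all coins of $v$. Whether $v$ is live depends only on the latter randomness.

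Comparison with fair coins through the $\chi^2$ divergence shows that the laws of the coins under $h_v=\pm1$ have total variation distance at most $\sqrt{(1+4\Delta^2)^m-1}\le1/12$. Thus $\mathbf E[y_{v,k}h_v]\le\mathbf P(v\text{ is live})/12$, and the sum above is at most $bm/12\le n/4$.

With (7), the average regret is at least $\Delta n/4\ge\sqrt{nb}/174$. Some fixed choice of the hidden children and of $i^*$ attains this average.

**4. Specialize to cographs.**

Let $Z^*$ count the maximal independent sets. We show by induction that $\log_2Z^*\le b+2\alpha-1$, with $-2$ in place of $-1$ if the graph is a single vertex or disconnected.

A single vertex satisfies the claim. For a disconnected graph, $\log_2Z^*$ and $\alpha$ add over the components, and sum nodes add the split numbers. There are at least two components, so the stronger bound follows.

Any other cograph is a join of graphs $G_1,\dots,G_q$, each a single vertex or disconnected. Let their split numbers be $b_1,\dots,b_q$. Start from their optimal trees, and repeatedly merge two trees of equal value under a choice node. This preserves the sum of $2^{\text{value}}$ and ends with distinct values, so $\sum_l2^{b_l}<2^{b+1}$. Therefore
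$$Z^*=\sum_lZ^*(G_l)\le2^{2\alpha-2}\sum_l2^{b_l}\le2^{b+2\alpha-1}.$$

Since $Z\le2^\alpha Z^*$, we obtain $\log_2Z\le b+3\alpha\le b+3\psi$. The first part of the theorem and Theorem 3 give the lower bound, and Theorem 1 gives the upper bound. ∎

## VII. Examples

**Both earlier bounds can be loose.** Take the join of $2^m$ independent sets of size $m$. Then $Z\le4^m$ and $b\ge m$, so the adaptive rate is $\sqrt{nm}$, of order $\sqrt{n\ln K}$. Here $\alpha=m$ and cliques have at most $2^m$ vertices, so both bounds in (1) are at least of order $\sqrt n\,\ln K$.

**The factor in Theorem 2 is necessary.** Let $G_0$ be one vertex. Let $G_{j+1}$ be the join of $2^{2^j}$ parts, each a disjoint union of two copies of $G_j$. Then $G_j$ has $K_j$ vertices, with $\log_2K_j=2^j+j-1$. Since $b(G_{j+1})\ge2^j+2b(G_j)$, we have $b(G_j)\ge j2^{j-1}$.

A packing of $G_{j+1}$ inside one part has value at most $2\psi(G_j)$. A packing that meets two parts has $|w|\le2$, and hence value at most $2\ln(eK_{j+1})$. Induction gives $\psi(G_j)\le4\cdot2^j$. By Theorem 4, the adaptive regret is $\Omega(\sqrt{n\psi\ln\ln K})$.

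**Theorem 1 is not tight on every graph.** Take the random graph with edge probability $1/2$. With high probability, any set of at most $\frac12\log_2K$ vertices has at least $\sqrt K/2$ common non-neighbors. Hence $\ln Z\ge c\ln^2K$. Also with high probability, every set of $m$ vertices spans at least $(m^2-C^2\ln^2K)/8$ edges.

Given a packing, let $W(\theta)$ be the total of its weights that are at most $\theta$. Sample each such arm independently with probability $w_i/\theta$. The sample has mean size $W(\theta)/\theta$ and at most $W(\theta)/(2\theta^2)$ edges on average. It follows that $W(\theta)\le4+C\theta\ln K$.

Since also $W(\theta)\le K\theta$, the value $W(1)+\int_0^1W(\theta)\,\mathrm d\theta/\theta$ is $O(\ln K)$. Theorem 2 thus gives $O(\sqrt{n\ln K\ln\ln K})$, while Theorem 1 and (1) give no better than order $\sqrt n\,\ln K$.

## VIII. Related Works

The role of the independence number was established in [1], [2]. Eldowa et al. [3] found the optimal worst-case dependence on $K$ and $\alpha$. Chen, He and Zhang [4] solved disjoint unions of cliques. They also proved the lower bound $\Omega(\sqrt{n\sum_k\ln(1+|S_k|)})$ for disjoint, mutually nonadjacent sets $S_k$. Such sets give $b\ge\sum_k\lfloor\log_2|S_k|\rfloor$, so for adaptive losses Theorems 3 and 4 extend that bound. Our Section V follows [4] in comparing a uniform instance with a mixture of planted ones. Kocák and Carpentier [5] treat all horizons up to polylogarithmic factors and show that short horizons behave differently.

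Algorithm 1 draws on perturbed leaders [6], the hazard-rate analysis of perturbations [7], and the idea of adapting the estimator to the potential [8]. Its sum over scales imitates the polynomial potential of Audibert and Bubeck [9].

Section IV uses the information-theoretic analysis of Thompson sampling [10] together with minimax duality, as in [11]. That analysis was applied to feedback graphs in [12], and Bubeck and Sellke [13] separate arms by posterior size. The choice nodes of Section VI follow the Littlestone-tree lower bound of [14].

## IX. Conclusion

We have determined the long-horizon minimax regret on every undirected graph up to a factor $O(\sqrt{\ln\ln K})$. On claw-free graphs, unit disk graphs and cographs, the adaptive rate is $\Theta(\sqrt{n\ln Z})$.

We do not obtain a constant-factor formula for all graphs. Section VII shows that neither $\psi$ nor $\ln Z$ provides one for adaptive losses. Our lower bound for cographs uses adaptivity, and we do not know whether it holds for oblivious losses. Finally, our upper bounds are statistical, and we do not know how to attain them in polynomial time.

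## Appendix: Proof of Theorem 1

Define $\omega(x)=\mathbf E\max_{I\in\mathcal I}\sum_{i\in I}\xi_ie^{x_i}$. Since $\mathbf Ee^{\xi_i/2}\le4$ and $Z\ge2^\alpha$, Jensen's inequality gives
$$\omega(0)\le2\ln(4^\alpha Z)\le M.$$

Given $\xi$, let the *Gibbs set* $I$ at $x$ have law $\nu(I)\propto\exp(\beta\sum_{i\in I}\xi_ie^{x_i})$ on $\mathcal I$. Its entropy is at most $K$. Therefore
$$\partial_i\phi(x)=\mathbf E[\xi_ie^{x_i}\mathbf 1\{i\in I\}]\le2e^{x_i},\qquad 2e^{x_i}\le\omega(x)\le\phi(x)\le|\nabla\phi(x)|+\frac K\beta\le\omega(x)+\frac K\beta.\tag{8}$$
For a supply $\sigma$ on $A$, let
$$\Gamma_\sigma(x)=\mathbf E\max_{I\in\mathcal I}\mathcal T_\sigma\big((\xi_ie^{x_i}\mathbf 1\{i\in I\})_{i\in A}\big).$$
We need three lemmas.

**Lemma 1.** *For a demand $d$, put $z_j=\sum_if^d_{ij}/\sigma_j$ and $\rho_i(d)=\min_{j\in N_i\cap A}z_j$. Then:*

*(a) $\mathcal T_\sigma(d)=\sum_id_i\rho_i(d)$, and $\rho_i(d)$ is nondecreasing in $d_i$.*

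*(b) $\mathcal T_\sigma((\theta_id_i)_i)\le\sum_i\theta_i^2d_i\rho_i(d)$ for every $\theta\ge0$.*

*(c) $\mathcal T_\sigma(d)\le2\int_0^\infty\max_{J\subseteq\operatorname{supp}d}\,[d(J)-r\sigma(N_J)]\,\mathrm dr$.*

*Proof:* By optimality, $f^d_{ij}>0$ only if $z_j=\rho_i(d)$. So $\mathcal T_\sigma(d)=\sum_j\sigma_jz_j^2=\sum_id_i\rho_i(d)$.

For another demand $d'$ with loads $z'$, the inequality $z_j'^2\ge2z_jz_j'-z_j^2$ gives
$$\mathcal T_\sigma(d')\ge\mathcal T_\sigma(d)+2\langle\rho(d),d'-d\rangle.$$
Exchanging $d$ and $d'$ and adding gives $\langle\rho(d')-\rho(d),d'-d\rangle\ge0$. This proves (a).

For (b), use the flow $\theta_if^d_{ij}$ and the inequality $(\sum_i\theta_if^d_{ij})^2\le\sigma_jz_j\sum_i\theta_i^2f^d_{ij}$.

For (c), take $J=\{i:d_i>0,\ \rho_i(d)>r\}$. Every $j\in N_J\cap A$ has $z_j>r$, and all flow into $\{j:z_j>r\}$ comes from $J$. Hence $d(J)-r\sigma(N_J)\ge\sum_j\sigma_j(z_j-r)_+$. Integrate over $r$. ∎

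**Lemma 2.** *Suppose that $\sigma(N_J)\ge\sum_{j\in N_J}\partial_j\phi(x)+K/\beta$ for every nonempty independent $J\subseteq A$. Then $\Gamma_\sigma(x)\le6\omega(x)$.*

*Proof:* Write $Y_i=\xi_ie^{x_i}$. Let $H_r$ be the maximum of $Y(J)-r\sigma(N_J)$ over independent $J\subseteq A$. Clearly $\mathbf EH_r\le\omega(x)$.

Now let $r\ge1$. Draw an independent copy $\xi'$, with weights $Y'$ and Gibbs set $I'$ at $x$. Put $\zeta_i=\max\{\xi_i',\xi_i/r\}$. We claim that
$$\mathbf E\Big[\max_{I\in\mathcal I}\sum_{i\in I}\zeta_ie^{x_i}\,\Big|\,\xi\Big]\ge\omega(x)+\frac{H_r}r.\tag{9}$$

If the empty set attains $H_r$, this follows from $\zeta\ge\xi'$. Otherwise let $J$ attain $H_r$. The set $J\cup(I'\setminus N_J)$ is independent, and its $\zeta$-weight is at least
$$Y(J)/r+Y'(I')-Y'(I'\cap N_J).$$
By (8) and the hypothesis, the conditional mean of this expression is at least $Y(J)/r+\omega(x)-\sigma(N_J)$. This proves (9).

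For $t\ge1$,
$$\mathbf P(\zeta_i>t)\le e^{1-t}+e^{1-rt}\le\exp(1-t+e^{1-r}).$$
So $\zeta_i$ is stochastically dominated by $\xi_i+e^{1-r}\le(1+e^{1-r})\xi_i$. Taking expectations in (9) gives $\mathbf EH_r\le re^{1-r}\omega(x)$. Thus $\int_0^\infty\mathbf EH_r\,\mathrm dr\le3\omega(x)$, and Lemma 1(c) finishes the proof. ∎

**Lemma 3.** *For every supply $\sigma$, the matrix $(\nabla^2\phi)(2x)$ has $\sigma$-cost at most $3\Gamma_\sigma(x)$.*

*Proof:* Write $g_i=e^{x_i}$. Given $\xi$, let $I,I'$ be independent Gibbs sets at $2x$, with law $\nu$. Put $d_i=\xi_ig_i\mathbf 1\{i\in I\}$ for $i\in A$. For $v$ supported on $A$,
$$\begin{aligned}v^\top(\nabla^2\phi)(2x)\,v&=\mathbf E\sum_{k\in I}\xi_kg_k^2v_k^2+\frac\beta2\,\mathbf E\Big(\sum_{k\in I}\xi_kg_k^2v_k-\sum_{k\in I'}\xi_kg_k^2v_k\Big)^2\\&\le\mathbf E\sum_{k\in A}(d_kv_k)^2+2\beta\,\mathbf E\Big(\sum_{k\in A\setminus I'}g_kd_kv_k\Big)^2.\end{aligned}$$
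Here we used $\xi_k\ge1$, cancelled $I\cap I'$, and used the symmetry of $I$ and $I'$. The last line is a mixture of squares of linear forms with nonnegative coefficients. By Lemma 1(a) and (b), its cost is at most
$$\mathbf E\,\mathcal T_\sigma(d)+2\sum_{k\in A}\mathbf E\big[\beta g_k^2\,\mathbf 1\{k\notin I'\}\,d_k\rho_k(d)\big].\tag{10}$$

For a fixed set $I\ni k$,
$$\frac{\partial\nu(I)}{\partial\xi_k}=\beta g_k^2\,\nu(I)\,\mathbf P(k\notin I'\mid\xi).$$
Let $h\ge0$ be smooth, bounded and nondecreasing, and let $F\ge0$ be nondecreasing. Then
$$\mathbf E[h'(\xi_k)F(\xi_k)]\le\mathbf E[h(\xi_k)F(\xi_k)].$$
This follows by integration by parts when $F$ is the indicator of a half-line, and by mixing in general.

Condition on the other coordinates of $\xi$. Apply the inequality with $h=\nu(I)$ and $F=d_k\rho_k(d)$, which is nondecreasing by Lemma 1(a). Summing over $I$ and $k$ bounds the sum in (10) by $\mathbf E\,\mathcal T_\sigma(d)$. Finally, $\mathbf E\,\mathcal T_\sigma(d)\le\Gamma_\sigma(x)$. ∎

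We now prove the theorem. Note that $M>6.5$ and $2\bar sK/\beta\le1$. The quantities $M$, $1/\tau$, $1/\epsilon$ and $\beta$ are all $\mathrm{poly}(K)$.

**1. Bound the range of the potential.**

Let $\Phi(x)=\min_y\{y+\Psi(x-y\mathbf 1)/M\}$. The minimum exists because the objective tends to infinity in both directions.

By (8), $\Psi(u)/M\ge e^{\bar su_i}\ge u_i$ for every $u$ and $i$. Hence $\Phi(x)\ge\max_ix_i$. Also
$$\Psi(-\mathbf 1)\le\sum_{s\in\mathcal S}s\,(e^{-s}M+K/\beta)+K\tau\le2M+2,$$
so $\Phi(0)\le4$.

**2. Bound the cost of the Hessian.**

Fix a round, and put $P=\nabla\Psi(u)=Mp$. By (8),
$$M=|P|\ge\bar s^2(2e^{\bar su_i}-K/\beta),$$
which forces $u\le0$. We bound the $P|_A$-cost of each term of
$$\nabla^2\Psi(u)=\operatorname{diag}(\tau^3e^{\tau u_i})+\sum_{s\in\mathcal S}s^3(\nabla^2\phi)(su).$$

Sending each demand to its own arm gives $\mathcal T_{P|_A}(d)\le\sum_id_i^2/(\tau^2e^{\tau u_i})$. The diagonal term therefore costs at most $K\tau\le1$. By Lemma 3 and $\mathbf E\xi_i^2=5$, the term $s=2\tau$ costs at most $(2\tau)^3\cdot15K/\tau^2\le120$.

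Every other scale has the form $2s$ with $s\in\mathcal S$. Put $\sigma=P|_A/s^2$. For $j\in A$,
$$\sigma_j\ge\partial_j\phi(su)+\tau^2\epsilon/\bar s^2\ge\partial_j\phi(su)+3K\epsilon^2.$$
For $j\notin A$, (8) gives $\partial_j\phi(su)\le2\epsilon^2$. Since $K/\beta=K\epsilon^2$, Lemma 2 applies at the point $su$. Together with Lemma 3, it shows that scale $2s$ costs at most
$$(2s)^3\cdot18\,\omega(su)/s^2=144\,s\,\omega(su).$$

For $s<1$ we use $\omega(su)\le M$. For $s\ge1$ we use (8) and $\sum_ss^2|\nabla\phi(su)|\le M$. These give $\sum_ss\,\omega(su)\le2M+1$. The total cost is at most $288M+265\le330M$.

The $p|_A$-cost is thus at most $330M^2$, so the measure in Step 2 of Algorithm 1 exists.

**3. Analyze the estimates.**

We have $Q\succeq\nabla^2\Psi(u)|_{A\times A}\succeq\tau^3\epsilon\,\mathrm{Id}$. The matrix $Q$ is finite because $|d|^2\le\mathcal T_{p|_A}(d)$.

Write $\hat\ell^{(j)}$ and $\chi_d^{(j)}$ for the values computed when $j$ is pulled. The identity $\sum_{j\in A}p_j\chi_d^{(j)}=\langle d,\ell\rangle$ shows that $\hat\ell$ is unbiased on $A$. It is clearly unbiased outside $A$.

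For $j\in A$,
$$\hat\ell^{(j)\top}Q\,\hat\ell^{(j)}=\int\langle d,\hat\ell^{(j)}\rangle\,\chi_d^{(j)}\,\mu(\mathrm dd).$$
By Cauchy–Schwarz, this is at most $\int(\chi_d^{(j)})^2\mu(\mathrm dd)$. Since losses lie in $[0,1]$,
$$\sum_{j\in A}p_j\,\hat\ell^{(j)\top}Q\,\hat\ell^{(j)}\le\int\mathcal T_{p|_A}(d)\,\mu(\mathrm dd)\le330M^2.\tag{11}$$
As $p_j\ge\tau^2\epsilon/M$ on $A$, it also follows that $\|\hat\ell^{(j)}\|\le\mathrm{poly}(K)$ for $j\in A$.

**4. Bound the change in one round.**

The theorem is trivial for $n\le\mathrm{poly}(K)$. So we may assume $\eta\|\hat\ell^{(j)}\|\le1/\bar s$ for all $j\in A$.

On the region where all coordinates are at most $1/\bar s$, the third derivatives of $\Psi$ are $\mathrm{poly}(K)$. Indeed, on $\{x\le\mathbf 1\}$ those of $\phi$ are at most $C\beta^2\,\mathbf E(\sum_i\xi_i)^3$. By (11), pulls in $A$ therefore contribute at most $165M^2\eta^2+\eta^3\mathrm{poly}(K)$ to the expected remainder in the first-order expansion of $\Psi(u-\eta\hat\ell)$.

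A pull $j\notin A$ only lowers coordinate $j$. Along this move, $e^{su_j}\le\epsilon e^{\tau u_j}\le\epsilon^2$ for all $s\in\mathcal S$. Hence
$$\partial_{jj}\Psi\le\tau^3e^{\tau u_j}+\sum_ss^3\big(2e^{su_j}+5\beta e^{2su_j}\big)\le(\tau^3+8\bar s^3\epsilon)\,e^{\tau u_j}\le2\tau P_j.$$
These pulls contribute at most $\sum_j\eta^2\tau P_j/p_j\le\eta^2M$.

Keeping the same $y$ in the definition of $\Phi$, we obtain, given the past and $\ell$,
$$\mathbf E\,\Phi(x-\eta\hat\ell)\le\Phi(x)-\eta\langle p,\ell\rangle+166M\eta^2+\eta^3\mathrm{poly}(K).$$

**5. Sum over the rounds.**

By unbiasedness, the final value of $x_i$ has mean $-\eta\,\mathbf E\sum_t\ell_t(i)$. Summing the last inequality and using Step 1, the regret against any arm is at most
$$\frac4\eta+166Mn\eta+n\eta^2\,\mathrm{poly}(K)\le127\sqrt{n\ln Z}+\mathrm{poly}(K).\qquad∎$$
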